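# Capacity of Trained Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random recurrent network can be given prescribed fixed points by training a readout and feeding it back. We determine how many of these fixed points least squares training can make stable. For $N$ sigmoidal neurons, $d$ outputs with $N^{1/2+\varepsilon}\le d\le N^{1-\varepsilon}$, and $M$ random targets, we prove a sharp transition at $M=\alpha_c\sqrt{Nd}$, with $\alpha_c$ in closed form. Below it every target is an attractor, and above it none is. The result holds up to the edge of chaos, where $\alpha_c$ vanishes as a square root, and it includes networks that are chaotic before training. At each target exactly $d-1$ modes are slow, and their eigenvalues fill an ellipse that crosses the imaginary axis at capacity. A vanishing correction to the readout, invisible on the training set, restores stability beyond this point.

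---

Memories in neural circuits are commonly modeled as attractors, and a basic question about any such model is how many it can hold. For designed networks the answer is classical [1–3]. For random networks trained through output feedback [4,5], the mean field theory of Rivkind and Barak [6] reduces the stability of a fixed number of targets to a rational open loop gain. They found that one target is always stable for a sigmoid, while three can already produce an oscillatory instability. Later work addressed global dynamics [7], correlated low-rank structure [8] and manifolds of targets [9]. The closest capacity result we know is that of Cohen and Lengyel [10], who train the entire connectivity and predict, from a Gaussian approximation of the Jacobian, an all-or-none loss of stability at $M\propto N$. Stability of training examples has also been studied in wide feedforward autoencoders [11,12].

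In this Letter we find the capacity of a feedback-trained reservoir and prove that the transition is sharp. We take the model and training rule of Ref. [6], with a vector output, and let the number of targets grow with the network. The capacity is proportional to the geometric mean of the numbers of neurons and outputs. It thus exceeds the rank $d$ of the learned connectivity by the diverging factor $\sqrt{N/d}$. The transition depends on two corrections that both vanish in the mean field limit, so we compute the $d\times d$ open loop gain beyond that limit. Five lemmas are proved in the Supplemental Material below.

### Model and Training Protocol

The network obeys
$$\dot x=-x+W\phi(x)+Uz,\qquad z=N^{-1/2}V\phi(x),\tag{1}$$
with $x\in\mathbb R^N$ and $z\in\mathbb R^d$. The entries $W_{ij}\sim\mathcal N(0,g^2/N)$ and $U_{ij}\sim\mathcal N(0,s^2)$ are independent, with $g,s>0$. The sigmoid $\phi$ is odd, bounded and concave on $[0,\infty)$, has three bounded continuous derivatives, and satisfies $0<\phi'\le1$. An example is $\tanh$. The targets $A_1,\dots,A_M$ are independent uniform unit vectors in $\mathbb R^d$, and form the columns of a matrix $A$.

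Let $X\sim\mathcal N(0,\Delta)$, where $\Delta$ is the unique solution of $\Delta=g^2\langle\phi(X)^2\rangle+s^2$. With all averages over $X$, set
$$a=\langle\phi'\rangle,\quad v=\langle\phi'^2\rangle-a^2,\quad \gamma_0=\langle\phi^2\rangle-a^2\Delta,\quad b=g^2a^2,\quad\rho^2=g^2\langle\phi'^2\rangle .$$
All five are positive. We assume $\rho<1$, the condition that the clamped network lie below the edge of chaos [6,13]. For every $g$ it holds once $s$ is large enough.

Clamping the feedback to a vector $u$ gives the open loop equilibrium $\bar x=W\phi(\bar x)+u$. We define $\bar x(u)$ as the limit of
$$x^0=\sqrt\Delta\,u/s,\qquad x^{k+1}=W\phi(x^k)+u.\tag{2}$$
If the open loop has only one equilibrium, as is assumed in Ref. [6], it is this one. Let $\bar x_m=\bar x(UA_m)$, and let $R$ have columns $\phi(\bar x_m)/\sqrt N$. Training selects the minimum norm solution of $VR=A$,
$$V=A(R^TR)^{-1}R^T.\tag{3}$$
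Each $\bar x_n$ is then a fixed point of (1), with Jacobian $J_n=-I+(W+UV/\sqrt N)D_n$, where $D_n=\operatorname{diag}\phi'(\bar x_n)$.

### Capacity of a trained network

Define
$$c_0=\frac{(1-b)\gamma_0}{a^2s^2},\qquad \ell=\frac{\sqrt v}{a\sqrt{1-\rho^2}} .$$
Let $\mathcal K_\alpha\subset\mathbb C$ be the filled ellipse with center $-c_0/\alpha$, real semi-axis $\ell(2-\rho^2)$ and imaginary semi-axis $\ell\rho^2$.

**Theorem 1.** *Let $\rho<1$, let $N^{1/2+\varepsilon}\le d\le N^{1-\varepsilon}$ for some $\varepsilon>0$, and let $M/\sqrt{Nd}\to\alpha\in(0,\infty)$. There is $\delta_0>0$ such that, with probability tending to one, the states $\bar x_n$ and the readout (3) exist, and the following hold uniformly over all $M$ targets.*

1. *$J_n$ has exactly $d-1$ eigenvalues with real part greater than $-\delta_0$.*
2. *Multiplied by $\sqrt{N/d}$, these eigenvalues lie within $o(1)$ of $\mathcal K_\alpha$.*
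3. *The empirical distribution of the rescaled eigenvalues converges to the uniform law on $\mathcal K_\alpha$.*

*Consequently, with*
$$\boxed{\;\alpha_c=\frac{\gamma_0\,(1-g^2a^2)}{a\,s^2\sqrt v}\;\frac{\sqrt{1-\rho^2}}{2-\rho^2}\;}\tag{4}$$
*every target is locally exponentially stable if $\alpha<\alpha_c$. If $\alpha>\alpha_c$, every target has a number of unstable directions proportional to $d$.*

The mechanism is a competition between two small terms. The nonlinear part of the rates acts as a ridge penalty, as is known for kernel interpolation [14,15]. It pulls the gain along the sphere of targets below unity by an amount of order $d/M$. Finite network size, which is known to break continuous attractors [16], adds a random gain of order $\sqrt{d/N}$. The two balance at $M\sim\sqrt{Nd}$.

We use the following notation. Put $\eta=\sqrt{d/N}$, so that $d/M$ and $M/N$ are both of order $\eta$. The norm $\|\cdot\|$ is the operator norm, $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|K\|_2^2=\operatorname{tr}KK^*$. An event is *overwhelming* if its failure probability decays faster than every power of $N$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $\|Y\|\le N^\delta y$ is overwhelming for every $\delta>0$. We write $Y=\tilde o(y)$ if $Y\prec N^{-c}y$ for some $c>0$.

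We condition on $W$ outside a set of vanishing probability. Apart from Lemma 5, the estimates below are then overwhelming, so they hold for all targets at once.

### Open loop response

Let $u\sim\mathcal N(0,s^2I_N)$ and $D=\operatorname{diag}\phi'(\bar x(u))$.

**Lemma 1.** *There is $\rho_0\in(\rho,1)$ such that, outside an event of probability $e^{-cN}$, the iteration (2) converges and $\|(WD)^j\|\le C\rho_0^j$ for all $j$. The limit is a locally unique equilibrium and is $C^2$ in $(W,u)$. Outside the same event, $\phi(\bar x)$ agrees near $u$ with an odd $C^2$ map $f:\mathbb R^N\to\mathbb R^N$ determined by $W$. Everywhere, $|f|\le C\sqrt N$, $\|\nabla f\|\le C$, and the second derivatives of $f$ are bounded by a power of $N$.*

Fix $\rho'\in(\rho_0,1)$. For $|\mu|\ge\rho'$, the response of the rates is $T(\mu)=D(\mu-WD)^{-1}$, and $T=T(1)=\nabla f$. Averaging over $u$ only, define
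$$\bar T=\mathbb E\nabla f,\qquad h(u)=f(u)-\bar Tu,\qquad \Omega=\mathbb E\,hh^T,$$
$$\kappa_N=s^2\|\bar T\|_2^2,\qquad\gamma_N=\operatorname{tr}\Omega,\qquad H=\bar T^T(T-\bar T).$$
The Gaussian Poincaré inequality gives $\|\Omega\|\le C$. Also set $\beta=g^2\langle(\phi\phi')'\rangle$ and $\nu=-s^2\langle\phi'''\rangle/a$. Concavity and Gaussian integration by parts give $0\le\beta\le\rho^2$ and $\nu>0$.

**Lemma 2.** *We have $\kappa_N\to a^2s^2/(1-b)$ and $\gamma_N\to\gamma_0/(1-b)$, and $\|T-\bar T\|_2$ has a positive limit. Moreover,*
$$\operatorname{tr}HH^T\to\sigma^2:=\frac{a^2v}{(1-b)^4(1-\rho^2)},\qquad \operatorname{tr}H^2\to(1-\rho^2)\sigma^2 .$$
*Uniformly for $|\mu|\ge\rho'$,*
$$\frac{s^2\operatorname{tr}\bar T^TT(\mu)}{\kappa_N}\to G_\perp(\mu)=\frac{1-b}{\mu-b},$$
$$\frac{u^T\bar T^TT(\mu)u}{N\kappa_N}\to G_\parallel(\mu)=1-\frac{(\mu-1)(\mu-\beta)+\nu\mu}{(\mu-b)(\mu-\beta)} .$$

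### Open loop gain with many targets

Fix a target $n$ and take $u=UA_n$. Let the columns of $O$ be an orthonormal basis of $A_n^\perp$. Then $U_\perp=UO$ is a Gaussian matrix independent of $(W,u)$. If $K$ and $w$ depend only on $(W,u)$, with $\|K\|\le C$ and $|w|\le C\sqrt N$, standard Gaussian concentration gives
$$U_\perp^TKU_\perp/N=s^2(\operatorname{tr}K)I+O_\prec(\eta),\qquad U_\perp^Tw/N\prec\eta.\tag{5}$$

With $\mu=1+\lambda$, the open loop gain is $G(\mu)=VT(\mu)U/\sqrt N$, and
$$\det(\lambda-J_n)=\det(\mu-WD)\,\det(I-G(\mu)).\tag{6}$$
The first factor has no zeros in $|\mu|\ge\rho'$.

Split the rates as $R=ZA+\Phi$, where $Z=\bar TU/\sqrt N$ and $\Phi$ has columns $h(UA_m)/\sqrt N$. Put $E=(T-\bar T)U_\perp/\sqrt N$. Then
$$G(1)O=VZO+VE.\tag{7}$$
We have $\Sigma:=Z^TZ=\kappa_NI+O_\prec(\eta)$ and $AA^T=(M/d)(I+\tilde o(1))$.

**Lemma 3.** *We have $\Phi^T\Phi=\gamma_NI+\tilde o(1)$ and $Z^TE\prec\eta$. For $Y=Z$ and for $Y=E$,*
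$$\Phi^TY\prec\eta^{1/2},\qquad A\Phi^TY=\tilde o(1).$$
*Finally, $Z^T\Phi\Phi^TE=\tilde o(\eta)$.*

These estimates determine the readout. Set
$$B=\Sigma^{-1}Z^T\Phi,\qquad L=A+B,\qquad\Phi_\perp=\Phi-ZB,\qquad\Gamma=\Phi_\perp^T\Phi_\perp .$$
Then $R=ZL+\Phi_\perp$ and $Z^T\Phi_\perp=0$. By Lemma 3, $B\prec\eta^{1/2}$ and $\Gamma=\gamma_NI+\tilde o(1)$. In particular, the singular values of $R$ are bounded below, so (3) exists.

For any $d\times d$ matrix $\Xi$, the unique solution of $VR=A$ and $VZ=I-\Xi$ with rows in the range of $[Z,\Phi]$ is
$$V_\Xi=(I-\Xi)\Sigma^{-1}Z^T+(\Xi L-B)\Gamma^{-1}\Phi_\perp^T.\tag{8}$$
Suppose $\Xi\prec\eta$. Then $\Xi L-B\prec\eta^{1/2}$, and
$$V_\Xi=\kappa_N^{-1}Z^T+O_\prec(\eta^{1/2}),\qquad V_\Xi E=\kappa_N^{-1}Z^TE+\tilde o(\eta).\tag{9}$$
To obtain the second estimate, replace $\Gamma$, $\Phi_\perp$ and $L$ in (8) by $\gamma_NI$, $\Phi$ and $A$, at a cost $\tilde o(\eta)$ in $V_\Xi E$. The last term becomes $\gamma_N^{-1}(\Xi A\Phi^TE-B\Phi^TE)$, which is $\tilde o(\eta)$ by Lemma 3.

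The least squares readout has the form $\Lambda R^T=\Lambda L^TZ^T+\Lambda\Phi_\perp^T$. Comparison with (8) gives
$$\Xi\,(I+L\Gamma^{-1}L^T\Sigma)=I+B\Gamma^{-1}L^T\Sigma .$$
Since $BA^T=\tilde o(1)$ and $\|B\|\|L\|\prec1$, the right side is $I+\tilde o(1)$. Therefore
$$\Xi=\frac{\gamma_N}{\kappa_N}\frac dM\,I+\tilde o(\eta).\tag{10}$$
This is the restoring term. The competing term is $O^TZ^TE=U_\perp^THU_\perp/N$.

**Lemma 4.** *Given $(W,u)$, there is a real Gaussian elliptic matrix $\mathcal E$ of size $d-1$ such that*
$$U_\perp^THU_\perp/N=s^2\eta\,(\mathcal E+\tilde o(1)).$$
*Its off-diagonal entries have variance $\operatorname{tr}(HH^T)/d$, and transposed entries have covariance $\operatorname{tr}(H^2)/d$.*

### Stability of the targets

We now prove Theorem 1.

*Fast modes.* By (5), (9) and Lemma 2, in the basis $(A_n,O)$,
$$G(\mu)=\operatorname{diag}\big(G_\parallel(\mu),\,G_\perp(\mu)I\big)+o(1),$$
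and the off-diagonal blocks are $\tilde o(1)$. This is uniform in $|\mu|\ge\rho'$, because the series for $T(\mu)$ may be truncated after $\log^2N$ terms.

The numerator of $1-G_\parallel$ is $\lambda^2+(1-\beta+\nu)\lambda+\nu$, whose roots have negative real part. Also $1-G_\perp=\lambda/(\mu-b)$. For small $\delta_0$, the matrix $I-G$ is therefore invertible when $\operatorname{Re}\lambda\ge-\delta_0$ and $|\lambda|\ge\delta_0$. On $|\lambda|=\delta_0$ it is homotopic to its limit through invertible matrices. By the argument principle, its determinant has exactly $d-1$ zeros inside this circle.

*Slow modes.* For $|\lambda|\le\delta_0$, let $S(\lambda)$ be the Schur complement of the radial entry of $I-G(1+\lambda)$, that is, the entry along $A_n$. The remaining eigenvalues are the zeros of $\det S$.

By (7), (9) and (10), $A_n^TG(1)O\prec\eta$. Hence the Schur correction is $\tilde o(\eta+|\lambda|)$. Expand $T(\mu)$ to first order in $\lambda$ and use (5) and (9). This gives
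$$S(\lambda)=\Big(t_N\lambda+\frac{\gamma_Nd}{\kappa_NM}\Big)I-\frac{U_\perp^THU_\perp}{\kappa_NN}+\tilde o(\eta+|\lambda|)+O(|\lambda|^2),$$
where $t_N=-s^2\operatorname{tr}(\bar T^TT'(1))/\kappa_N\to1/(1-b)$. With $\lambda=\eta\zeta$, Lemma 4 yields
$$\tilde S(\zeta):=\frac{S(\eta\zeta)}{t_N\eta}=\zeta+m_N-\mathcal E'+\tilde o(1+|\zeta|)+O(\eta|\zeta|^2).\tag{11}$$
Here $m_N\to c_0/\alpha$ and $\mathcal E'=s^2\mathcal E/(\kappa_Nt_N)$. By Lemma 2, the entries of $\mathcal E'$ have variance $(\ell^2+o(1))/d$, and transposed entries have correlation tending to $\tau=1-\rho^2$.

We use three known facts about such a matrix. Its ellipse is centered at $0$ and has semi-axes $\ell(1\pm\tau)$.

- **(E1)** The least singular value of $\zeta-\mathcal E'$ is bounded below by a positive constant, uniformly over $\zeta$ at least a fixed distance from the ellipse [17, Theorem 2.10].
- **(E2)** For almost every $\zeta$, the singular values of $\zeta-\mathcal E'$ have a limit law. Its logarithmic mean is the logarithmic potential at $\zeta$ of the uniform law on the ellipse [18].
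- **(E3)** For fixed $c\in(0,1)$ and all $k\ge d^{1-c}$, the $k$th smallest singular value of $\zeta-\mathcal E'$ is at least $c'k/d$. This is the row-distance bound of Ref. [19]. It applies because $\mathcal E'$ has an independent summand with i.i.d. Gaussian entries.

Gaussian concentration makes all three statements overwhelming.

For bounded $\zeta$, (E1) and (11) exclude zeros of $\det\tilde S$ outside any fixed neighborhood of $\mathcal K_\alpha$. For large $|\zeta|\le\delta_0/\eta$, the term $\zeta$ dominates (11) once $\delta_0$ is small. This proves parts 1 and 2.

Part 3 needs more, because a small error can rearrange the spectrum of a non-normal matrix.

**Lemma 5.** *For each fixed $\zeta$ there is $C$ such that, with probability tending to one, the least singular value of $S(\eta\zeta)$ is at least $N^{-C}$ at every target.*

The error in (11) is polynomially small. For small enough $c$, the bound (E3) therefore passes to $\tilde S(\zeta)$, with a smaller $c'$. By Lemma 5, the remaining $d^{1-c}$ singular values contribute $o(d)$ to $\log|\det\tilde S|$. Together with (E2), this shows that for almost every $\zeta$, the function $(d-1)^{-1}\log|\det\tilde S(\zeta)|$ converges in probability to the potential of the uniform law on $\mathcal K_\alpha$. The convergence is uniform over targets.

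These functions are subharmonic and locally bounded above, so they also converge in $L^1_{\rm loc}$. Taking Laplacians proves part 3. The right end of $\mathcal K_\alpha$ is $\ell(2-\rho^2)-c_0/\alpha$, which vanishes at the value (4). ∎

### Recovering stability beyond capacity

Rivkind and Barak remarked that directions ignored by the least squares readout can be used to improve stability [6]. In the present setting a very small change suffices.

**Theorem 2.** *Under the assumptions of Theorem 1, fix any $\alpha$ and any $\omega>\ell(2-\rho^2)/(1-b)$. Let $V_\omega$ be the readout (8) with $\Xi=\omega\eta I$. With probability tending to one, $V_\omega R=A$, $\|V_\omega-V\|=o(\|V\|)$, and all $M$ targets are locally exponentially stable under $V_\omega$.*

*Proof.* The first two claims follow from (8) and (9). The proof of parts 1 and 2 used the readout only through (9) and the value of $\Xi$. With the new value, $m_N\to(1-b)\omega$, so the ellipse lies in the open left half plane. ∎

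In conclusion, least squares training stores $\alpha_c\sqrt{Nd}$ attractors and loses them all together. The random reservoir sets the shape of the slow spectrum. As $g\to0$ the ellipse flattens onto the real axis, whereas recurrence opens a band of slow oscillations with frequencies up to $\ell\rho^2\sqrt{d/N}$. Near the edge of chaos the ellipse becomes a disk of diverging rescaled radius, and the capacity vanishes as $\sqrt{1-\rho^2}$. Our results concern local stability. They leave open the basins of attraction, the window $\alpha=\alpha_c$, the range $d\lesssim\sqrt N$, and the capacity of the best possible readout.

## Supplemental Material

### S1. The open loop state (Lemma 1)

We use Gaussian conditioning [20] in the form proved in Ref. [21]. Take finitely many vectors built from Gaussian inputs by multiplication by $W$ and by polynomially bounded coordinatewise maps. Their joint empirical law converges in probability, with all moments. In the limit the products $Wy$ are jointly Gaussian and independent of the inputs, with $\langle(Wy)(Wy')\rangle=g^2\langle yy'\rangle$.

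Thus $x^k$ has a limit $X^k\sim\mathcal N(0,\Delta)$. These limits are jointly nondegenerate, by induction on $k$. The Hermite expansion of $\phi$ gives
$$\langle(X^{k+2}-X^{k+1})^2\rangle\le\rho^2\langle(X^{k+1}-X^k)^2\rangle.\tag{12}$$

Fix $k$. Let $D_k=\operatorname{diag}\phi'(x^k)$, let $\Pi$ project onto the span of $\phi(x^0),\dots,\phi(x^{k-1})$, and put $W_0=W\Pi$. Given $u,x^1,\dots,x^k$, we have $W=W_0+\tilde W(I-\Pi)$, where $\tilde W$ is an independent copy of $W$. The following facts hold with probability tending to one, with constants independent of $k$. We also require $\|W\|,\|\tilde W\|\le3g$.

**(a)** *$\|D_kW_0\|\le\rho+o(1)$. If $1_S$ projects onto a set of at most $\epsilon N$ coordinates, then $\|1_SW_0\|\le C\epsilon^{1/4}$.*

For a unit vector $y$ in the range of $\Pi$, the limit $\xi$ of $\sqrt NWy$ has variance $g^2$ and is jointly Gaussian with $X^k$. The conditional mean of $\xi^2$ is nondecreasing in $|X^k|$, while $\phi'^2$ is nonincreasing. Hence $\langle\phi'(X^k)^2\xi^2\rangle\le\rho^2$. The second bound follows from Cauchy–Schwarz and $\langle\xi^4\rangle=3g^4$.

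**(b)** *For bounded matrices $K_i$ and unit vectors $y,y'$, all independent of $\tilde W$, the form $y^TK_0\tilde WK_1\cdots\tilde WK_jy'$ with $j\ge1$ tends to zero. For every $t>0$ it is at most $t$, uniformly over $\epsilon N$-sparse unit vectors, once $\epsilon$ is small in terms of $j$, $t$ and the norms of the $K_i$.*

The mean vanishes for odd $j$. For $j=2m$, Wick pairings join rows to rows and columns to columns. Each closed index loop therefore contains at least two of the inner matrices $K_1,\dots,K_{j-1}$, and the open line contains at least one. There are at most $m-1$ loops, so the mean is $O(1/N)$. On $\|\tilde W\|\le3g$, deviations of size $t$ have probability at most $Ce^{-cNt^2}$. The sparse unit vectors admit a net of size $e^{C\epsilon\log(1/\epsilon)N}$, which gives the uniform bound.

**(c)** *For $\rho_1>\rho$ and each fixed $j$, $\|(D_k\tilde W)^j\|\le C\rho_1^j$, with $C$ independent of $j$.*

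Operator norms of polynomials in GOE matrices and strongly convergent deterministic matrices converge to their free limits [22]. Apply this with $\tilde W$ an off-diagonal block of a GOE matrix. The limit of $D_k\tilde W$ is the product of $\phi'(X)$ and a free circular element. It is $R$-diagonal, so its spectral radius equals its $L^2$ norm $\rho$ [23]. The same argument with $aI$ in place of $D_k$ bounds $Q=(I-aW)^{-1}$.

*Powers of $D_kW$.* Write $D_kW=D_k\tilde W+D_k(W-\tilde W)\Pi$, and expand the $j$th power by the first and last occurrence of the second term. Between two occurrences stands
$$\Pi(D_kW)^lD_k(W-\tilde W)\Pi=\Pi(D_kW_0)^{l+1}+o(1),$$
by (b). By (a) its norm is at most $\rho^{l+1}+o(1)$. The outer factors are bounded by (c). There are $O(j^2)$ terms, so $\|(D_kW)^j\|\le C\rho_2^j$ for a constant $\rho_2<1$ and each fixed $j$.

*Nearby slopes.* Consider diagonal matrices $D^{(1)},\dots,D^{(p)}$ with entries in $[0,1]$ and $\|D^{(i)}-D_k\|_2\le\epsilon$. Each difference is the sum of a matrix of norm at most $\sqrt\epsilon$ and a matrix supported on at most $\epsilon N$ coordinates.

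Expand $D^{(1)}W\cdots D^{(p)}W$. The parts of small norm contribute at most $C_p\sqrt\epsilon$. Terms with at most one sparse factor total at most $Cp\rho_2^p$. Every other term contains a factor $1_S(WD_k)^lW1_{S'}$, which tends to zero with $\epsilon$ by (a) and (b). Choose $p$ large and then $\epsilon$ small, both independent of $k$. We obtain
$$\|D^{(1)}W'\cdots D^{(p)}W'\|\le\tfrac12\quad\text{whenever }\|W'-W\|\le\epsilon.\tag{13}$$

*Convergence.* Successive increments of (2) are related by $W$ times a diagonal matrix of secant slopes. By (13), they decay geometrically as long as the iterates stay within $c\epsilon\sqrt N$ of $x^k$. By (12), the increment at step $k$ is at most $C\rho^k\sqrt N$. For large $k$ the iterates therefore never leave this ball, and they converge. Equation (13) also gives uniqueness in the ball and the bound on $(WD)^j$. The implicit function theorem gives smoothness.

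Let $\mathcal G$ be the event just constructed, taken symmetric under $u\to-u$. Measure distances in the standard Gaussian coordinates of $(W,u)$. For small $\delta$, the preceding argument applies throughout the $3\delta\sqrt N$-neighborhood of $\mathcal G$. There $\bar x$ lies within $(C\rho^k+C_k\delta)\sqrt N$ of the iterate $x^k$ of the base point in $\mathcal G$. By Gaussian isoperimetry, the $\delta\sqrt N$-neighborhood has probability at least $1-e^{-cN}$.

Finally, take $f=\chi\,\phi(\bar x)$. Here $\chi$ is a mollified function of the distance to $\mathcal G$, even in $u$, equal to one on the smaller neighborhood and supported in the larger, with $|\nabla\chi|\le C/\sqrt N$. This $f$ has the stated bounds. ∎

### S2. Mean field limits (Lemma 2)

It suffices to prove convergence in probability. All series in $WD$ have uniformly geometric tails. Each term changes arbitrarily little over the neighborhoods of S1 when $k$ is large and $\delta$ is small. For traces this is immediate. For forms in $u$ it follows from the bounded fourth moments of the vectors $(WD_k)^ju$. Isoperimetry then makes the convergence overwhelming.

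Take independent inputs $u,u'$, with slope matrices $D,D'$. Conditioning on $k$ iterates of both changes $W$ by finite rank, and $\|D-D_k\|_2\le C\rho^k$. Hence $W$ is asymptotically circular and free from $(D,D')$. Since $\phi$ is odd, the covariance of the two sequences of iterates stays zero, so the limits of $D$ and $D'$ are independent. We compute in this free limit.

With $D^\circ=D-a$,
$$T-aQ=Q\Psi Q,\qquad\Psi=\sum_{j\ge0}D^\circ(QWD^\circ)^j .$$
Here $\operatorname{tr}QW=\operatorname{tr}(QW)^2=0$ and $\|QW\|_2^2=g^2/(1-b)$. The terms of $\Psi$ are alternating products of centered free elements. They are orthogonal, and the series converges in $L^2$ because $g^2v<1-b$. Freeness gives
$$\operatorname{tr}\Psi\Psi^*=\frac{v(1-b)}{1-\rho^2},\qquad\operatorname{tr}\Psi^2=v,\qquad\operatorname{tr}\Psi'\Psi^*=0,$$
where $\Psi'$ is built from $D'$. For $F_1,F_2$ in the algebra of $W$, it also gives $\operatorname{tr}F_1\Psi=0$ and
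$$\operatorname{tr}(F_1\Psi F_2\Psi^\sharp)=\operatorname{tr}F_1\,\operatorname{tr}F_2\,\operatorname{tr}\Psi\Psi^\sharp\qquad(\Psi^\sharp=\Psi,\ \Psi^*,\ \Psi'^*).\tag{14}$$
Averaging over $u$ and $u'$ shows that $\|\bar T-aQ\|_2\to0$.

The power series of $Q$ gives $\operatorname{tr}QQ^*=(1-b)^{-1}$ and $\operatorname{tr}QQ^*Q=(1-b)^{-2}$. For $m_4=\operatorname{tr}(QQ^*)^2$, the identity $Q=1+aWQ$ and integration by parts give
$$m_4=(1-b)^{-2}+b(1-b)^{-3}+bm_4,$$
so $m_4=(1-b)^{-4}$. Substituting $H=aQ^*Q\Psi Q$ in (14) gives both traces of $H$. Likewise, $\|T-\bar T\|_2^2\to v/[(1-b)(1-\rho^2)]$.

The limit of $\kappa_N$ follows as well. Gaussian integration by parts gives $\gamma_N=\mathbb E|f|^2/N-\kappa_N\to\gamma_0/(1-b)$. Applying the same expansion to $T(\mu)$ gives
$$\operatorname{tr}\bar T^TT(\mu)\to a^2\operatorname{tr}Q^*(\mu-aW)^{-1}=\frac{a^2}{\mu-b}.$$

For the radial gain, let $q$ and $y$ be the limits of $Qu$ and $(\mu-WD)^{-1}u$. They are jointly Gaussian with the limit $X$ of $\bar x$. The covariance rule of S1 gives
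$$\langle Xq\rangle=b\langle Xq\rangle+s^2,\qquad\mu\langle Xy\rangle=\beta\langle Xy\rangle+s^2,\qquad\mu\langle qy\rangle=g^2a\,m+s^2,$$
where
$$m=\langle q\,\phi'(X)\,y\rangle=a\langle qy\rangle+\langle\phi'''\rangle\langle Xq\rangle\langle Xy\rangle .$$
The required limit is $(1-b)m/(as^2)$. Solving these linear equations shows that it equals $G_\parallel(\mu)$. ∎

### S3. The nonlinear part of the rates (Lemma 3)

Write $T^\circ=\nabla h=\nabla f-\bar T$. All quantities in this section have polynomially bounded moments. Bounds $\prec$ are thus equivalent to bounds on all moments, and they survive averaging by Minkowski's inequality. For the same reason, the exceptional event of Lemma 1 is negligible in expectations. Outside it,
$$\partial_wT=(I-DW)^{-1}\operatorname{diag}\!\big(\phi''(\bar x)\circ(I-WD)^{-1}w\big)(I-WD)^{-1}.$$

This formula has two consequences. First, for fixed bounded $K$, the centered function $\operatorname{tr}KT^\circ(u)$ has gradient $O(N^{-1/2})$. The Gaussian $L^p$ Poincaré inequality gives
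$$\operatorname{tr}KT^\circ(u)\prec N^{-1/2}.\tag{15}$$
With (5), this gives $Z^TE\prec\eta$ and $Z^T\Omega E\prec\eta$.

Second, let $\Theta(w)=\mathbb E_u[T^\circ ww^TT^{\circ T}]$. By the Poincaré inequality, $\|\Theta(w)\|\le s^2\mathbb E_u\|\partial_wT\|^2$. For an independent Gaussian $w$, every coordinate of $(I-WD)^{-1}w$ has bounded variance. Hence $\Theta(w)\prec1$.

*Averages over the sphere.* Fix $U$, put $\Phi(e)=h(Ue)/\sqrt N$, and let $\mathbb A$ denote the average over unit vectors $e$. We claim that
$$N\,\mathbb A[\Phi(e)\Phi(e)^T]=\Omega+\tilde o(1),\qquad\mathbb A[\Phi(e)e^T]\prec d^{-3/2}.\tag{16}$$

We use a covariance identity of the type studied in Ref. [24]. Let $o_1,o_2,o_3$ be a random orthonormal frame, and put $e_t=to_1+\sqrt{1-t^2}\,o_2$. For odd $C^2$ vector functions $F_1,F_2$ on the sphere, set $k(t)=\mathbb E\,F_1(o_1)F_2(e_t)^T$. Rotating $o_1$ and $e_t$ toward $o_3$ by angles $\theta$ and $\theta'$ changes their inner product to $t\cos\theta\cos\theta'+\sin\theta\sin\theta'$. The mixed derivative at zero gives
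$$k'(t)=\mathbb E\,\partial_{o_3}F_1(o_1)\,\partial_{o_3}F_2(e_t)^T .$$
Since $k(0)=0$, we have $\mathbb A[F_1F_2^T]=\int_0^1k'(t)\,dt$.

Take $F_1=F_2=h(U\cdot)$ and $r=\lfloor d/3\rfloor$. Then $k'(t)$ is the average, over orthonormal bases of $\mathbb R^d$, of
$$\frac1r\sum_{j\le r}T^\circ(u_j)\,\Lambda\,T^\circ\big(tu_j+\sqrt{1-t^2}\,u_j'\big)^T,\qquad\Lambda=\frac1r\sum_{i\le r}w_iw_i^T,$$
where $u_j,u_j',w_i$ are the images under $U$ of distinct basis vectors. For each fixed basis, these images are independent Gaussian vectors.

Given the $w_i$, the summands are independent and have norm at most $C\|\Lambda\|\prec N/d$. Their matrix variance is at most $C\|\Lambda\|\max_i\|\Theta(w_i)\|\prec N/d$. By the matrix Bernstein inequality [25], their average is within $O_\prec(\sqrt N/d)$ of its conditional mean.

That mean is an average of $r$ independent matrices, each of norm at most $\|\Theta(w_i)\|$ by Cauchy–Schwarz. It is therefore within $O_\prec(d^{-1/2})$ of its expectation. The integral of this expectation over $t$ is $\Omega$. Since $d\ge N^{1/2+\varepsilon}$, the first claim in (16) follows.

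Taking $F_2(e)=e$ instead gives
$$(d-1)\,\mathbb A[h(Ue)e^T]=\mathbb A[T^\circ(Ue)]\,U-\mathbb A[T^\circ(Ue)Uee^T].$$
Averaging over bases and applying Bernstein's inequality gives $\mathbb A[T^\circ(Ue)]\prec d^{-1/2}$. The last term has norm at most $C\|U\|d^{-1/2}$, by Cauchy–Schwarz. This proves the second claim.

*Sums over the targets.* Given $U$, the columns $\Phi(A_m)$ are independent. By (16), they have covariance of norm at most $C/N$. The map $e\mapsto\Phi(e)$ is bounded and $C$-Lipschitz. For any $Y$ independent of $A_m$ given $U$, concentration on the sphere gives
$$|Y^T\Phi(A_m)|\prec\|Y\|_F/\sqrt N+\|Y\|/\sqrt d,\tag{17}$$
where $\|\cdot\|_F$ is the Frobenius norm.

The matrix Chernoff inequality [25] gives $\Phi\prec1$. For a fixed set $S$ of targets, apply (17) with $Y=\Phi_S$. The columns of $\Phi_S^T\Phi_{S^c}$ are conditionally independent, with squared norms $\prec\eta$ and covariance $\prec1/N$. Chernoff's inequality gives $\Phi_S^T\Phi_{S^c}\prec\eta^{1/2}$. The off-diagonal part of $\Phi^T\Phi$ is four times the average of these blocks over all $S$. Its diagonal entries are $\gamma_N+O_\prec(N^{-1/2})$, by Gaussian concentration. Thus $\Phi^T\Phi=\gamma_NI+\tilde o(1)$.

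Now take $Y=[Z,E]$ and $y_m=Y^T\Phi(A_m)$. We have $y_m\prec\eta$, by (17) for $m\ne n$, and by (17) and (5) for $m=n$. Given $U$ and $A_n$, the terms with $m\neq n$ are independent. Bernstein's inequality and (16) give
$$\sum_my_my_m^T=\frac MN\,Y^T\Omega Y+\tilde o(\eta),\qquad\sum_my_mA_m^T\prec Md^{-3/2}+\eta^{1/2}=\tilde o(1).$$
The matrix variances of the two sums are $\prec\eta^3$ and $\prec\eta$, respectively. The first estimate gives $\Phi^TY\prec\eta^{1/2}$. Together with $Z^T\Omega E\prec\eta$, it also gives $Z^T\Phi\Phi^TE=\tilde o(\eta)$. The second estimate is the remaining claim. ∎

### S4. The elliptic matrix (Lemma 4)

Let $H_\pm=(H\pm H^T)/2$ and $h_\pm=\|H_\pm\|_2$. Then $\operatorname{tr}H_+^TH_-=0$ and $2h_\pm^2=\operatorname{tr}HH^T\pm\operatorname{tr}H^2$.

Reveal the columns $\xi_j$ of $U_\perp/s$ one at a time. Given the earlier columns, the vector
$$N^{-1/2}\big(\xi_j^TH_+\xi_i,\ \xi_j^TH_-\xi_i\big)_{i<j}$$
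is centered Gaussian. By (5), its covariance is $C_j=\operatorname{diag}(h_+^2I,h_-^2I)+O_\prec(\eta)$. Write the vector as $C_j^{1/2}g_j$, where the $g_j$ are independent standard Gaussian vectors.

Replacing it by $\operatorname{diag}(h_+I,h_-I)g_j$ makes an error that is conditionally centered Gaussian, with covariance $\prec\eta$. Stop the process if this bound fails. Any fixed unit bilinear form of the resulting triangular error matrices is then a martingale with conditionally Gaussian increments and total variance $\prec\eta$. A net of size $e^{Cd}$ bounds their norms by $O_\prec(\sqrt{\eta d})$.

The diagonal entries $\xi_j^TH\xi_j/\sqrt N$ are $\prec1$, because $\operatorname{tr}H\prec N^{-1/2}$ by (15). Dividing by $\sqrt d$ proves the lemma, with $\mathcal E=h_+\mathsf S+h_-\mathsf A$. Here $\mathsf S$ and $\mathsf A$ are independent symmetric and antisymmetric Gaussian matrices with off-diagonal variance $1/d$. ∎

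### S5. The least singular value (Lemma 5)

Small Gaussian perturbations regularize non-normal spectra [26]. We show that $W$ already contains such a perturbation, in directions that training does not see.

Fix $U$ and the targets. Let $\mathcal W$ be the set of $W$ for which the preceding estimates hold at every target. Its probability tends to one. Let $P(W)$ project onto the orthogonal complement of the range of $R$. Take an independent $N\times N$ standard Gaussian matrix $\mathsf G$, put $\epsilon=N^{-C_1}$, and define
$$W'=W+\epsilon\,\mathsf GP(W).$$
We may assume $\|\mathsf G\|\le N$.

Since $W'R=WR$, local uniqueness shows that the states $\bar x_m$ are unchanged. So are $D_m$, $V$ and $P$. For fixed $\mathsf G$, the map $W\mapsto W'$ is injective on $\mathcal W$, because $W=W'-\epsilon\mathsf GP(W')$. Its derivative is $I+O(\epsilon N^C)$, because the states have polynomially bounded derivatives and $R$ has singular values bounded below.

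For large $C_1$, the Jacobian determinant and the ratio of Gaussian densities are both $1+o(1)$. Every event $\mathcal B$ thus satisfies
$$\mathbb P(W\in\mathcal B)\ge(1-o(1))\,\mathbb P(W\in\mathcal W,\ W'\in\mathcal B).$$
It therefore suffices to prove the lemma for $W'$, with $W\in\mathcal W$ fixed.

At $\mu=1+\eta\zeta$, the response changes by $\epsilon T(\mu)\mathsf GPT(\mu)$ to first order. The Schur complement becomes
$$S-\epsilon K_1\mathsf GK_2+O(\epsilon^2N^C),$$
where $K_1$ and $K_2$ do not depend on $\mathsf G$, and
$$K_1=\frac{U_\perp^T\bar T^TT}{\kappa_N\sqrt N}+o(1),\qquad K_2=P(ZO+E)+o(1).$$

Both matrices have singular values bounded below. For $K_1$, use (5) and $\|\bar T^TT\|_2\ge\operatorname{tr}\bar T^TT\ge c$. For $K_2$, the range of $R$ lies in that of $[Z,\Phi]$. By Lemma 3, the projection of $E$ onto the latter range is $o(1)$. Meanwhile $E^TE=s^2\|T-\bar T\|_2^2I+o(1)$ is bounded below, by Lemma 2.

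Let $S'=S-\epsilon K_1\mathsf GK_2$. Its determinant is a nonzero polynomial in $\mathsf G$ and is affine in each entry. As in the rank-one argument of Ref. [27], logarithmic differentiation shows that $\epsilon(K_2S'^{-1}K_1)_{ji}$ is either zero or $-1/(\mathsf G_{ij}-w)$, for some $w\in\mathbb C$ independent of $\mathsf G_{ij}$. Its modulus exceeds $N^4$ with probability at most $N^{-4}$.

A union bound over entries and targets gives $\|S'^{-1}\|\le CN^5/\epsilon$ at every target, with probability at least $1-1/N$. For large $C_1$, the resulting lower bound $c\epsilon N^{-5}$ on the least singular value exceeds twice the remainder $O(\epsilon^2N^C)$. ∎

## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
2. I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).
3. E. Gardner, J. Phys. A **21**, 257 (1988).
4. H. Jaeger, GMD Report 148 (2001).
5. D. Sussillo and L. F. Abbott, Neuron **63**, 544 (2009).
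6. A. Rivkind and O. Barak, Phys. Rev. Lett. **118**, 258101 (2017); arXiv:1511.05222.
7. F. Mastrogiuseppe and S. Ostojic, Neural Comput. **31**, 1139 (2019); arXiv:1809.02386.
8. F. Schuessler, A. Dubreuil, F. Mastrogiuseppe, S. Ostojic and O. Barak, Phys. Rev. Research **2**, 013111 (2020); arXiv:1909.04358.
9. R. Darshan and A. Rivkind, Cell Rep. **39**, 110612 (2022).
10. U. Cohen and M. Lengyel, arXiv:2507.10383.
11. A. Radhakrishnan, M. Belkin and C. Uhler, Proc. Natl. Acad. Sci. USA **117**, 27162 (2020).
12. Y. Jiang and C. Pehlevan, arXiv:2006.16540.
13. H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
14. T. Liang and A. Rakhlin, Ann. Statist. **48**, 1329 (2020).
15. S. Mei, T. Misiakiewicz and A. Montanari, Appl. Comput. Harmon. Anal. **59**, 3 (2022).
16. M. Beiran, A. Dubreuil, A. Valente, F. Mastrogiuseppe and S. Ostojic, arXiv:2007.02062.
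17. S. O'Rourke and D. Renfrew, Electron. J. Probab. **19**, no. 43 (2014); arXiv:1309.5326.
18. H. H. Nguyen and S. O'Rourke, *The elliptic law*, Int. Math. Res. Not. **2015**, 7620.
19. T. Tao and V. Vu, with an appendix by M. Krishnapur, Ann. Probab. **38**, 2023 (2010).
20. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
21. G. Yang, *Tensor Programs I*, arXiv:1910.12478.
22. Z. Fan, Y. Sun and Z. Wang, Ann. Statist. **49**, 1489 (2021); arXiv:1903.09592, Sec. 4.2.
23. U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000).
24. S. G. Bobkov and D. Duggal, *Spherical covariance representations*, preprint (2024).
25. J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).
26. P. Śniady, J. Funct. Anal. **193**, 291 (2002).
27. M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).
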